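\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{Disjoint-Block Variance for Task-Calibrated\\ Random Features via Complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eguchi's theory of task-calibrated random features has two main theorems: a second-order limit for kernel ridge regression and an exact variance formula for disjoint-block pilots of the kernel Stein discrepancy. The variance formula has the longer proof, which enumerates overlapping pairs of pairs. We remove the enumeration. Replacing one block by its complement gives a single conditional-mean identity, from which the linear, degenerate and cross terms all follow. No joint selection probability of two pairs is computed, and the coefficients appear directly in their final form. We also shorten the proof of the regression limit to two identities, although its mechanism is unchanged. Both theorems are proved from the definitions under their original hypotheses.
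\end{abstract}

\section{Introduction}

Random Fourier features approximate a kernel by averaging over random frequencies \citep{rahimi2007}. \citet{eguchi2026} reweights the frequencies so as to cancel the sampling error that matters for a given task, and proves two theorems about the resulting task-calibrated random features (TCRF). Theorem~1 of that paper describes the error left in kernel ridge regression (KRR) after exact cancellation. Theorem~2 gives the variance of a pilot for the kernel Stein discrepancy (KSD) built from disjoint blocks of data. The first has a short proof. The second is deferred to a combinatorial appendix, and it is our principal target.

The pilot is a sum over pairs of observations that share a block, so its square is a sum over pairs of pairs. These may coincide, overlap, be disjoint within one block, or lie in different blocks. Our starting point is that the cases need not be separated. The sum of a Hoeffding component over a set equals its sum over the complement, up to sign. Given that a pair lies in a certain block, we replace that block by its complement. Every set in the sum is then a simple random sample of the \emph{other} observations. Nothing overlaps the given pair, and only the mean of a sample total remains to be evaluated.

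The ingredients are known. The complement symmetry is a standard property of finite-population Hoeffding components \citep{bloznelis2001} and of discrete harmonic functions \citep{bachoc1999}, and it underlies the alternating eigenvalues of Kneser graphs \citep{lovasz1979}. Conditioning on one summand is a familiar step in second-moment calculations. Our contribution is to apply the symmetry to the conditioned block, so that one argument covers the dependence within blocks and between blocks, in both degrees. We have not found this argument in earlier work.

The pilot is a double-indexed permutation statistic in the sense of \citet{daniels1944}; see \citet{zou2026} for recent work on this class. Its variance can therefore also be extracted from the general formula of \citet{mantel1967}, but that formula itself rests on an enumeration of overlaps. Another route is harmonic analysis on the subsets of a fixed size. \citet{filmus2019} obtain orthogonality and norms for a single subset by symmetrisation and comparison with Gaussian measures, and the covariance between two blocks then requires the Kneser eigenvalues. Our proof uses none of these results.

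Section~\ref{sec:framework} gives the definitions. Section~\ref{sec:main} proves the two theorems, numbered as in \citet{eguchi2026}; its two subsections are independent. Section~\ref{sec:check} checks the variance formulas on a small example, and Section~\ref{sec:discussion} compares the proofs with the originals.

\section{Framework}
\label{sec:framework}

\subsection{Cancellation by calibration weights}

Let $Z_1,\ldots,Z_m$ be independent with law $q_0$. Let $c=(c_1,\ldots,c_r)^\top$ be a fixed vector of centred functions in $L_2(q_0)$, with span $\mathcal C$ and positive definite covariance $\Sigma_c$. Write $P_mh=m^{-1}\sum_jh(Z_j)$, and put
\[
\bar c_m=P_mc,\quad
\widehat\Sigma_c=P_m[(c-\bar c_m)(c-\bar c_m)^\top].
\]
TCRF uses the calibration weights of \citet{deville1992} and the corresponding weighted mean,
\[
w_j=1-(c(Z_j)-\bar c_m)^\top\widehat\Sigma_c^{-1}\bar c_m,
\quad
P_wh=\frac1m\sum_{j=1}^mw_jh(Z_j).
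\]
Since $P_m(c-\bar c_m)=0$ and $P_m[c(c-\bar c_m)^\top]=\widehat\Sigma_c$, we have
\begin{equation}
P_w1=1,\quad P_wc=0.
\label{eq:balance}
\end{equation}

\subsection{The two downstream tasks}

The data $X_1,\ldots,X_n\in\mathbb R^d$ and the bandwidth $\sigma>0$ are fixed. Other notation is local to each task.

\paragraph{Kernel ridge regression.}
Fix $y\in\mathbb R^n$, $\lambda>0$ and a test point $x$, and let $q_0=N(0,I_d)$. Define
\[
(A_Z)_{ii'}=\cos\frac{Z^\top(X_i-X_{i'})}{\sigma},
\quad
(a_Z(x))_i=\cos\frac{Z^\top(x-X_i)}{\sigma}.
\]
Their expectations are $K$ and $k_x$, and their means under $P_w$ are $\widehat K_w$ and $\hat k_{x,w}$. With $R=(K+n\lambda I_n)^{-1}$, $\alpha=Ry$ and $\widehat M=\widehat K_w+n\lambda I_n$, the exact and calibrated predictors are
\[
f_K(x)=k_x^\top\alpha,
\quad
\hat f_{\mathrm{TCRF}}(x)=\hat k_{x,w}^\top\widehat M^{-1}y.
\]
The latter may be defined arbitrarily when $\widehat\Sigma_c$ or $\widehat M$ is singular. The prediction influence is
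\[
b_x(Z)=(a_Z(x)-k_x)^\top\alpha-k_x^\top R(A_Z-K)\alpha.
\]

\paragraph{Kernel Stein discrepancy.}
Let $s_p$ be the score of the target density, let $q_0=N(0,\sigma^{-2}I_d)$, and put
\[
\psi_\omega(x)=
\begin{pmatrix}
s_p(x)\cos(\omega^\top x)-\omega\sin(\omega^\top x)\\
s_p(x)\sin(\omega^\top x)+\omega\cos(\omega^\top x)
\end{pmatrix}.
\]
Let $\kappa_{ij}(\omega)$ be $\psi_\omega(X_i)^\top\psi_\omega(X_j)$ minus its mean under $q_0$. These functions grow at most quadratically, so they lie in $L_2(q_0)$. Because $\|\psi_\omega(x)\|^2=\|s_p(x)\|^2+\|\omega\|^2$, every $\kappa_{ii}$ equals $q(\omega)=\|\omega\|^2-d/\sigma^2$. For a set $S\subseteq[n]=\{1,\ldots,n\}$ of size $s$, centring the integrand $\|s^{-1}\sum_{i\in S}\psi_\omega(X_i)\|^2$ thus gives
\begin{equation}
c_S=\frac qs+\frac2{s^2}\sum_{\{i,j\}\subseteq S}\kappa_{ij},
\label{eq:control}
\end{equation}
where $\{i,j\}$ always denotes an unordered pair of distinct indices.

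Assume $n\ge4$, $2\le s\le n$ and $N=Ls\le n$. The pilot is $\bar c=L^{-1}\sum_{l=1}^Lc_{S_l}$. In the \emph{disjoint-block design}, $S_1,\ldots,S_L$ are the first $L$ consecutive segments of length $s$ in a uniform random ordering of $[n]$. In the \emph{independent design}, they are independent uniform subsets of size $s$.

The variance is expressed through the Hoeffding decomposition
\begin{equation}
\kappa_{ij}=\mu+\alpha_i+\alpha_j+\gamma_{ij}\quad(i\ne j),
\qquad
\sum_i\alpha_i=0,
\qquad
\sum_{j\ne i}\gamma_{ij}=0\quad(i\in[n]).
\label{eq:hoeffding}
\end{equation}
To see that it exists and is unique, let $\rho_i=\sum_{j\ne i}\kappa_{ij}$ have average $\bar\rho$. Given the first two conditions, the third reads $\rho_i=(n-1)\mu+(n-2)\alpha_i$. Its only solution is $\mu=\bar\rho/(n-1)$ and $\alpha_i=(\rho_i-\bar\rho)/(n-2)$. Taking norms and inner products in $L_2(q_0)$ from now on, put
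\[
\bar A=\frac1n\sum_i\|\alpha_i\|^2,
\quad
\bar\Gamma=\binom n2^{-1}\sum_{\{i,j\}}\|\gamma_{ij}\|^2.
\]

\section{Main result}
\label{sec:main}

\subsection{Kernel ridge regression}

Put
\[
H_x(Z)=\begin{pmatrix}\operatorname{vec}(A_Z-K)\\a_Z(x)-k_x\end{pmatrix},
\quad
H_x^\perp=H_x-\E[H_xc^\top]\Sigma_c^{-1}c,
\]
so that $\E H_x^\perp=0$ and $\E[H_x^\perp c^\top]=0$. Let the matrix $\mathcal U$ and the vector $\mathcal V$ be such that $(\operatorname{vec}\mathcal U,\mathcal V)$ is centred Gaussian with the covariance of $H_x^\perp$.

\begin{theorem}[Second-order limit; \citealp{eguchi2026}]
\label{thm:krr}
If $b_x\in\mathcal C$, then
\[
m\bigl(\hat f_{\mathrm{TCRF}}(x)-f_K(x)\bigr)
\xrightarrow{d}-(\mathcal V-\mathcal URk_x)^\top R\,\mathcal U\alpha
\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:balance} and the definition of the weights,
\[
P_wH_x=P_wH_x^\perp
=P_mH_x^\perp-P_m[H_x^\perp(c-\bar c_m)^\top]\,\widehat\Sigma_c^{-1}\,\bar c_m.
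\]
The last three factors are $o_p(1)$, $O_p(1)$ and $O_p(m^{-1/2})$, by the law of large numbers and the central limit theorem. Hence $\sqrt m(\widehat K_w-K,\hat k_{x,w}-k_x)\xrightarrow{d}(\mathcal U,\mathcal V)$ and $\widehat M^{-1}\xrightarrow{p}R$, all inverses existing with probability tending to one. Multiplying out gives
\begin{equation}
(\hat k_{x,w}-\widehat MRk_x)^\top\widehat M^{-1}(y-\widehat M\alpha)
=\hat f_{\mathrm{TCRF}}(x)-f_K(x)-P_wb_x,
\label{eq:residuals}
\end{equation}
and $P_wb_x=0$ almost surely by \eqref{eq:balance}. The two outer vectors on the left are
$(\hat k_{x,w}-k_x)-(\widehat K_w-K)Rk_x$ and $-(\widehat K_w-K)\alpha$.
Multiply each by $\sqrt m$ and apply Slutsky's theorem.
\end{proof}

The first display is the usual argument for estimated control variates \citep{portier2019}. Equation \eqref{eq:residuals} is the product of primal and dual residuals familiar in numerical linear algebra \citep{strakos2011}.

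\subsection{Kernel Stein discrepancy}

For $S\subseteq[n]$, define
\[
F_1(S)=\sum_{i\in S}\alpha_i,
\quad
F_2(S)=\sum_{\{i,j\}\subseteq S}\gamma_{ij}.
\]
Thus $F_k(S)$ is a sum over the $k$-element subsets of $S$, and it vanishes when $|S|<k$. Writing $S^c=[n]\setminus S$, we have
\begin{equation}
F_k(S^c)=(-1)^kF_k(S),\quad k=1,2.
\label{eq:complement}
\end{equation}
For $k=1$ this says that $\sum_i\alpha_i=0$. For $k=2$, adding the zero row sums over $i\in S$ gives $2F_2(S)=-\sum_{i\in S,\,j\in S^c}\gamma_{ij}$, which is symmetric in $S$ and $S^c$.

Put $T_k=\sum_{l=1}^LF_k(S_l)$ and
\[
\tau_k=\frac{\binom{n-s}k+(-1)^k(L-1)\binom sk}{\binom{n-k}k}.
\]
Since $(L-1)s=N-s$, these constants are
\begin{equation}
\tau_1=\frac{n-N}{n-1},
\quad
\tau_2=\frac{(n-s)(n-s-1)+(N-s)(s-1)}{(n-2)(n-3)}.
\label{eq:tau}
\end{equation}

\begin{proposition}[Conditional mean of the block total]
\label{prop:mean}
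In the disjoint-block design, for $k\in\{1,2\}$, $1\le l\le L$ and $I\subseteq[n]$ with $|I|\le k$,
\[
\E[T_k\mid I\subseteq S_l]=\tau_kF_k(I).
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:complement} to replace $S_l$ by its complement:
\[
T_k=(-1)^kF_k(S_l^c)+\sum_{l'\ne l}F_k(S_{l'}).
\]
Given $I\subseteq S_l$, each set on the right lies in $I^c$, and by symmetry it is uniform among the subsets of $I^c$ of its size. A uniform $t$-element subset of $I^c$ contains a given $k$-element subset of $I^c$ with probability $\binom tk/\binom{n-|I|}k$. Hence
\[
\E[T_k\mid I\subseteq S_l]
=\frac{(-1)^k\binom{n-s}k+(L-1)\binom sk}{\binom{n-|I|}k}\,F_k(I^c).
\]
Now $F_k(I^c)=(-1)^kF_k(I)$ by \eqref{eq:complement}. This gives the claim when $|I|=k$, and shows that both sides of the claim vanish when $|I|<k$.
\end{proof}

The proof covers the boundary cases, with $\binom tk=0$ for $t<k$. The conditioning event has positive probability because $s\ge2$, and the denominators are positive because $n\ge4$.

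\begin{theorem}[Disjoint-block variance; \citealp{eguchi2026}]
\label{thm:blocks}
With disjoint blocks,
\begin{equation}
\begin{aligned}
\E\|\bar c-\E\bar c\|^2
={}&\frac{4(s-1)^2(n-N)}{Ns^2(n-1)}\,\bar A\\
&+\frac{2(s-1)\bigl((n-s)(n-s-1)+(N-s)(s-1)\bigr)}{Ns^2(n-2)(n-3)}\,\bar\Gamma.
\end{aligned}
\label{eq:disjoint}
\end{equation}
With independent subsets,
\begin{equation}
\E\|\bar c-\E\bar c\|^2
=\frac{4(s-1)^2(n-s)}{Ns^2(n-1)}\,\bar A
+\frac{2(s-1)(n-s)(n-s-1)}{Ns^2(n-2)(n-3)}\,\bar\Gamma.
\label{eq:independent}
\end{equation}
\end{theorem}

\begin{proof}
Take disjoint blocks first. Proposition~\ref{prop:mean} with $I=\varnothing$ gives $\E T_k=0$. Substituting \eqref{eq:hoeffding} into \eqref{eq:control} therefore yields
\[
\bar c-\E\bar c=\frac2{Ns}\bigl((s-1)T_1+T_2\bigr).
\]
Write $T_j=\sum_l\sum_{|I|=j}\mathbf1\{I\subseteq S_l\}F_j(I)$, where each indicator has mean $\binom sj/\binom nj$. For $1\le j\le k\le2$, the proposition gives
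\[
\E\langle T_j,T_k\rangle
=\tau_k\,L\binom sj\binom nj^{-1}\sum_{|I|=j}\langle F_j(I),F_k(I)\rangle.
\]
This is $N\tau_1\bar A$ for $j=k=1$, is $N(s-1)\tau_2\bar\Gamma/2$ for $j=k=2$, and is zero for $j<k$. Consequently
\[
\E\|\bar c-\E\bar c\|^2
=\frac{4(s-1)^2}{Ns^2}\,\tau_1\bar A+\frac{2(s-1)}{Ns^2}\,\tau_2\bar\Gamma,
\]
which is \eqref{eq:disjoint} by \eqref{eq:tau}. The independent pilot averages $L$ independent one-block pilots. Setting $N=s$ in \eqref{eq:disjoint} and dividing by $L$ gives \eqref{eq:independent}.
\end{proof}

The proof also explains the coefficients. In $\tau_2$, the term $(n-s)(n-s-1)$ counts the ordered pairs in the complement of one block, and $(N-s)(s-1)$ counts those within the other blocks. In $\tau_1$ the corresponding counts of single observations are $n-s$ and $N-s$. They are subtracted because the degree is odd, so they cancel for a full partition.

\section{Numerical check}
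\label{sec:check}

The proof of Theorem~\ref{thm:blocks} applies equally to a symmetric array of real numbers, which allows an exact check by hand. Take $n=5$, $s=L=2$ and $\kappa_{12}=\kappa_{21}=1$, with all other entries zero. Then $\bar A=2/75$ and $\bar\Gamma=1/20$, and $4\bar c$ counts the blocks equal to $\{1,2\}$. For disjoint blocks this count is Bernoulli with mean $1/5$, so $\bar c$ has variance $1/100$. Formula \eqref{eq:disjoint} gives $1/600+1/120=1/100$. For independent subsets the count is binomial with parameters $2$ and $1/10$, so the variance is $9/800$. Formula \eqref{eq:independent} gives $1/200+1/160=9/800$.

\section{Discussion}
\label{sec:discussion}

Our proof of Theorem~\ref{thm:blocks} shares two steps with that of \citet{eguchi2026}: the split into linear and degenerate parts, which the statement dictates, and the reduction of the independent design to one block. Between these steps, the original derives selection probabilities for two, three and four indices and then treats three moments separately. It quotes the sampling variance formula for the linear term and splits the cross term into cases. For the degenerate term it sorts pairs of pairs by overlap and recombines the classes through a polynomial identity. All of this is replaced by the symmetry \eqref{eq:complement} and Proposition~\ref{prop:mean}. The only probability used is the chance that a uniform subset contains a given point or pair.

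For Theorem~\ref{thm:krr} the gain is modest, and we claim no new mechanism. Passing to $H_x^\perp$ at the outset avoids a separate proposition on estimated regression coefficients. Identity \eqref{eq:residuals} avoids the fitted coefficient vector and the resolvent identity. A central limit theorem and an exact error identity remain the basis of both proofs.

The complementation argument does not become longer in higher degree. Let $g$ be a function of the $k$-element subsets of $[n]$ with $\sum_{I\supseteq J}g(I)=0$ whenever $|J|<k$, and put $F_k(S)=\sum_{I\subseteq S}g(I)$. Inclusion--exclusion gives
\[
F_k(S^c)=\sum_{J\subseteq S}(-1)^{|J|}\sum_{I\supseteq J}g(I)=(-1)^kF_k(S).
\]
Proposition~\ref{prop:mean} and the formula for $\E\langle T_j,T_k\rangle$ therefore hold, with the same proofs, for all $j\le k\le\min(s,n/2)$.

\end{document}
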